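\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\op}[1]{\mathcal{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\Dr}{Dr\u{a}g\u{a}nescu}

\title{A short analysis of a two-grid preconditioner for\\ semismooth Newton methods with smoothing operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\Dr{} introduced a two-grid preconditioner for the principal submatrices of the Hessian that arise when semismooth Newton methods are applied to box-constrained problems with an $H^2$-smoothing operator $\op K$. His main theorem bounds the spectral distance between the preconditioner and the exact inverse by $C\beta^{-1}(h^2+\sqrt\mu)$ when this quantity is small. Here $\beta$ is the regularization parameter, $h$ the mesh-size, and $\mu$ the measure of the numerical boundary of the inactive domain. We give a short, self-contained proof that compares both grids with a single self-adjoint operator on the inactive domain. Like the original proof, ours requires a second-order discretization, locally symmetric meshes, and zero boundary values for $\op K^*u$. The last two requirements are missing from the original statement, and we show that it is false if either is left out. Its maximum-norm hypothesis is not needed. Under the usual uniform refinement, symmetry is not needed either, as long as $\mu>0$.
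\end{abstract}

\section{Introduction}

The aim of this article is to simplify the proof of the main theorem of \Dr~\cite{D}. That theorem concerns the linear systems met in solving
\begin{equation}\label{eq:problem}
\text{minimize}\quad \tfrac12\|\op Ku-y_d\|^2+\tfrac\beta2\|u\|^2
\qquad\text{subject to}\quad a\le u\le b\ \text{ a.e.},
\end{equation}
where $\beta>0$ and $\op K$ is a smoothing operator on $L^2(\Omega)$, such as the solution operator of an elliptic equation. After discretization on a mesh of size $h_j$, each step of the semismooth Newton method~\cite{HIK} requires inverting a principal submatrix $\op G_j^\inn$ of the Hessian $\op K_j^*\op K_j+\beta I$. Its rows and columns belong to the nodes that are currently inactive.

Two-level preconditioners for the problem without constraints were studied by Rieder~\cite{R} and by Hanke and Vogel~\cite{HV}. \Dr{} and Dupont~\cite{DD} obtained estimates of optimal order in terms of a spectral distance $d_\sigma$, and \Dr{} and Petra~\cite{DP} extended them to interior point methods with lumped inner products. In~\cite{D} an approximate inverse $\op S_j^\inn$ of $\op G_j^\inn$ is constructed, and Theorem~2.2 there asserts that
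\begin{equation}\label{eq:intro}
d_\sigma\big((\op G_j^\inn)^{-1},\op S_j^\inn\big)\le C\beta^{-1}\Big(h_j^2+\sqrt{\mu_j^\inn}\Big)
\end{equation}
when the right-hand side is small. The number $\mu_j^\inn$ is the measure of the part of the inactive domain that the coarse grid does not resolve.

The proof in~\cite{D} compares the two grids directly and splits the resulting bilinear form into six terms. It uses a restriction operator between the two lumped inner products, negative-norm estimates, and a maximum-norm hypothesis on the discrete operators. It also imports two lemmas and its concluding step from~\cite{DP}. We know of no other proof of~\eqref{eq:intro}. Shorter arguments exist for problems without constraints~\cite{BD,DSo}, and for a different preconditioner with piecewise constant controls~\cite{DSa}. They rely on the $L^2$-symmetry of the discrete operators, which is lost here because of lumping.

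Our approach is to regard $\op G_j^\inn$ and $(\op S_j^\inn)^{-1}$ as two discretizations of the same self-adjoint operator, namely the compression of $\op K^*\op K+\beta I$ to the inactive domain. One estimate then serves for both grids. The proof consists of a consistency lemma that does not involve the inactive set, a three-step proposition, and a Neumann series. It needs no restriction operator, no negative norms and no maximum-norm hypothesis, and it quotes only textbook approximation results.

Several ingredients are borrowed. Passing through the continuous Hessian is a device of the unconstrained analysis~\cite{DD,DSo}. The truncated interpolant in Proposition~\ref{prop:main} is that of~\cite[Lemma~3.3]{D}. The use of mesh symmetry and the conjugation by a square root come from~\cite{DP}, and the quadrature estimate~\eqref{eq:quad} is classical~\cite[Ch.~15]{T}. We prove each of these where it is used.

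The statement in~\cite{D} needs a correction. Its proof uses two assumptions that it does not list: $\op K^*u$ vanishes on $\partial\Omega$, and the meshes are locally symmetric. We prove~\eqref{eq:intro} with these assumptions made explicit, and we show by examples that the printed statement is false without either one. Given the boundary assumption and the usual uniform refinement, we also prove~\eqref{eq:intro} without symmetry whenever $\mu_j^\inn>0$.

Section~\ref{sec:results} contains the setting and the results, and Section~\ref{sec:analysis} the complete proof of the main theorem. Weaker hypotheses and the two examples are treated in Section~\ref{sec:weaker}. We close with a few comments in Section~\ref{sec:conclusions}.

\section{Problem formulation and main results}\label{sec:results}

\subsection{Notation and discrete problem formulation}

Let $\Omega\subset\mathbb R^d$, $d\le3$, be a bounded interval, polygon or polyhedron. We write $\ip\cdot\cdot$ and $\|\cdot\|$ for the $L^2$-inner product and norm; the latter also denotes the $L^2$ operator norm. Let $(\op T_l)_{l\ge0}$ be a nested, quasi-uniform family of conforming simplicial or rectangular meshes, with mesh-sizes satisfying $h_l\le h_{l-1}\le Ch_l$. The space $\op V_l$ consists of the continuous piecewise linear (on rectangles, multilinear) functions that vanish on $\partial\Omega$. Its nodal basis $(\varphi_i^{(l)})$ is indexed by the interior nodes $x_i^{(l)}$. The interpolation operator and the lumped inner product are
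\[
\op I_lf=\sum_i f(x_i^{(l)})\varphi_i^{(l)},\qquad
\ip uv_l=\sum_i w_i^{(l)}u(x_i^{(l)})v(x_i^{(l)}),\qquad
w_i^{(l)}=\int_\Omega\varphi_i^{(l)},
\]
and $\|\cdot\|_l$ is the associated norm. The weights are \emph{uniform} if $w_i^{(l)}$ does not depend on $i$. An interior node $x_i^{(l)}$ is \emph{symmetric} if $\varphi_i^{(l)}$ is invariant under the reflection $x\mapsto 2x_i^{(l)}-x$.

Let $\op K_l:\op V_l\to\op V_l$ be a discretization of $\op K$, and let $\op K_l^*$ be its adjoint for $\ip\cdot\cdot_l$.

\begin{condition}\label{cond}
There is a constant $C$, independent of $l$, such that
\begin{itemize}
\item[{\rm[a]}] $\|\op Ku\|_{H^2(\Omega)}+\|\op K^*u\|_{H^2(\Omega)}\le C\|u\|$ for $u\in L^2(\Omega)$;
\item[{\rm[b]}] $\|\op Ku-\op K_lu\|_{H^m(\Omega)}\le Ch_l^{2-m}\|u\|$ for $u\in\op V_l$ and $m=0,1$.
\end{itemize}
\end{condition}

Condition~2.1 of~\cite{D} has a third part, which we do not assume:
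\begin{itemize}
\item[{\rm[c]}] $\|\op K_lu\|_{L^\infty(\Omega)}+\|\op K_l^*u\|_{L^\infty(\Omega)}\le C\|u\|$ for $u\in\op V_l$.
\end{itemize}
From now on $j\ge1$ is the fine level. The two assumptions mentioned in the introduction are:
\begin{itemize}
\item[(B)] $\op K^*$ maps $L^2(\Omega)$ into $H_0^1(\Omega)$.
\item[(S)] $\op T_{j-1}$ and $\op T_j$ are \emph{locally symmetric}, that is, all their interior nodes are symmetric.
\end{itemize}
Both hold for the Dirichlet problem $\op K=(-\Delta)^{-1}$ on uniform meshes, which is the test problem of~\cite{D}. Constants $C,c>0$ may depend on $\Omega$, on the mesh family and on the constant in Condition~\ref{cond}. They never depend on $j$, $\beta$ or the inactive sets.

\subsection{The two-grid preconditioner}

For $l=j-1,j$ let $\Lambda_l$ be a set of \emph{inactive} indices, with $\Lambda_j\neq\emptyset$. Put $\op V_l^\inn=\mathrm{span}\{\varphi_i^{(l)}:i\in\Lambda_l\}$. The only requirement on these sets is
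\begin{equation}\label{eq:nested}
\op V_{j-1}^\inn\subseteq\op V_j^\inn .
\end{equation}
It is met by the choice in~\cite{D}, where a coarse node is inactive if it and all its fine neighbors are inactive on the fine grid.

Let $P_l^\inn:\op V_l\to\op V_l^\inn$ be the truncation that sets the nodal values outside $\Lambda_l$ to zero, and let $\pi$ be the $L^2$-projector of $\op V_j^\inn$ onto $\op V_{j-1}^\inn$. With $\op H_l=\op K_l^*\op K_l$, the inactive Hessians are
\[
\op G_l^\inn=\beta I+P_l^\inn\op H_l\quad\text{on }\op V_l^\inn .
\]
They are self-adjoint and bounded below by $\beta$ with respect to $\ip\cdot\cdot_l$. The two-grid preconditioner and its inverse are the operators on $\op V_j^\inn$ given by
\begin{equation}\label{eq:M}
\begin{aligned}
\op M_j^\inn&=\op G_{j-1}^\inn\pi+\beta(I-\pi)=\beta I+P_{j-1}^\inn\op H_{j-1}\pi,\\
\op S_j^\inn&=(\op M_j^\inn)^{-1}=(\op G_{j-1}^\inn)^{-1}\pi+\beta^{-1}(I-\pi).
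\end{aligned}
\end{equation}

The \emph{inactive domain} is $D=\bigcup_{i\in\Lambda_j}\operatorname{supp}\varphi_i^{(j)}$. Its \emph{numerical interior} $D_0$ is the union of the elements of $\op T_{j-1}$ that lie in $D$ and have each vertex either inactive on the coarse grid or on $\partial\Omega$. The \emph{numerical boundary} is $D\setminus D_0$, and $\mu_j^\inn=|D\setminus D_0|$ is its Lebesgue measure.

\subsection{Spectral distance estimation}

For operators $X,Y$ on $\op V_j^\inn$ with positive definite symmetric parts, the spectral distance~\cite{DD} is
\[
d_\sigma(X,Y)=\sup_{w\ne0}\left|\ln\frac{\ip{Xw}w}{\ip{Yw}w}\right| .
\]
Here $w$ ranges over the complexification of $\op V_j^\inn$, and $\ln$ is the principal branch.

\begin{theorem}\label{thm:main}
Assume Condition~\ref{cond}, {\rm(B)} and {\rm(S)}. There are $C,\delta>0$, independent of $j$, $\beta$ and the inactive sets, with the following property. If $\beta^{-1}\big(h_j^2+\sqrt{\mu_j^\inn}\big)<\delta$, then $(\op G_j^\inn)^{-1}$ and $\op S_j^\inn$ have positive definite symmetric parts, and
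\begin{equation}\label{eq:main}
d_\sigma\big((\op G_j^\inn)^{-1},\op S_j^\inn\big)\le C\beta^{-1}\Big(h_j^2+\sqrt{\mu_j^\inn}\Big).
\end{equation}
The same is true if $d_\sigma$ is defined with $\ip\cdot\cdot_j$ in place of $\ip\cdot\cdot$.
\end{theorem}

\begin{remark}\label{rem:hyp}
The hypotheses printed in~\cite[Theorem~2.2]{D} are [a], [b], [c] and uniform weights. The proof there estimates its term $A_3$ by means of~\cite[Lemma~3.2(b),(d)]{D}. Part~(b) bounds $\|\op Ku\|$ by the norm dual to $H^2\cap H_0^1$, which uses~(B). Part~(d) is needed with exponent $2$, and is stated with that exponent only on locally symmetric grids. Theorem~\ref{thm:main} therefore contains everything that this proof establishes. Proposition~\ref{prop:examples} shows that neither (B) nor (S) can be omitted.

For intervals or rectangles refined by halving, uniform weights do imply~(S). Indeed, the center of $\tau\in\op T_{j-1}$ has weight $2^{-d}|\tau|$ in $\op T_j$. All coarse elements thus have the same volume, so adjacent ones are translates of each other.
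\end{remark}

The same proof shows what survives under weaker hypotheses. Consider the following property of the meshes.
\begin{itemize}
\item[(U)] Every node of $\op T_l$ that lies in the interior of an element of $\op T_0$ is symmetric.
\end{itemize}
It holds for any $\op T_0$ under the usual uniform refinements: halving of intervals and rectangles, division of triangles into four congruent ones, and Freudenthal's subdivision of tetrahedra~\cite{Bey}. In each case the mesh inside an element of $\op T_0$ is an affine image of part of a uniform mesh.

\begin{corollary}\label{cor}
Assume Condition~\ref{cond}. The conclusion of Theorem~\ref{thm:main} holds with $h_j^2$ replaced by $h_j^p$, both in the smallness condition and in~\eqref{eq:main}, where
\[
p=\tfrac12\ \text{ in general},\qquad p=1\ \text{ under {\rm(B)}},\qquad p=\tfrac32\ \text{ under {\rm(B)} and {\rm(U)}}.
\]
Under {\rm(B)} and {\rm(U)} the conclusion holds unchanged whenever $\mu_j^\inn>0$.
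\end{corollary}

The case $p=1$ corresponds to~\cite[Corollary~2.4]{D}, but involves no smooth interpolant of the weights. In the typical regime $\mu_j^\inn=O(h_j)$, the case $p=\frac12$ gives the rate $\sqrt{h_j}/\beta$ of~\cite[Remark~2.3]{D} from Condition~\ref{cond} alone.

\section{Analysis of the two-grid preconditioner}\label{sec:analysis}

We quote three standard facts, valid for $d\le3$; see~\cite[Ch.~4]{BS}.

\begin{itemize}
\item[(F1)] \emph{Interpolation.} Each $f\in H^2(\Omega)$ is continuous, with $\|f\|_{L^\infty(\Omega)}\le C\|f\|_{H^2(\Omega)}$. On $\tau\in\op T_l$ it differs from the interpolant of its vertex values by at most $Ch_l^2|f|_{H^2(\tau)}$ in $L^2(\tau)$. Hence
\begin{equation}\label{eq:interp}
\|f-\op I_lf\|\le Ch_l^2\|f\|_{H^2(\Omega)},\qquad f\in H^2(\Omega)\cap H_0^1(\Omega).
\end{equation}
\item[(F2)] \emph{Bramble--Hilbert lemma.} The set $\omega=\operatorname{supp}\varphi_i^{(l)}$ has diameter at most $2h_l$ and is star-shaped with respect to a ball of radius $ch_l$. For $f\in H^2(\omega)$ there is thus an affine function $q$ with
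\[
\|f-q\|_{L^\infty(\omega)}\le Ch_l^{2-d/2}|f|_{H^2(\omega)},\qquad |f-q|_{H^1(\omega)}\le Ch_l|f|_{H^2(\omega)} .
\]
\item[(F3)] \emph{Scaling.} For every element $\tau$ and every polynomial $g$ of degree at most $d$, we have $|\tau|^{1/2}\|g\|_{L^\infty(\tau)}\le C\|g\|_{L^2(\tau)}$.
\end{itemize}

Throughout this section the hypotheses of Theorem~\ref{thm:main} are in force and $l\in\{j-1,j\}$. Let $\op H=\op K^*\op K$. By [a] and (B), $\op H$ maps $L^2(\Omega)$ boundedly into $H^2(\Omega)\cap H_0^1(\Omega)$. The first result does not involve the inactive sets.

\begin{lemma}\label{lem:consistency}
$\|\op H_lu-\op Hu\|\le Ch_l^2\|u\|$ for all $u\in\op V_l$.
\end{lemma}

\begin{proof}
We omit the superscript $(l)$. The nodal functions of all nodes, including those on $\partial\Omega$, are nonnegative and sum to $1$. Summing over all nodes and expanding the product, we find for $y,z\in\op V_l$ that
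\[
\ip yz_l-\ip yz=\int_\Omega\sum_i\varphi_i(x)\big(y(x_i)-y(x)\big)\big(z(x_i)-z(x)\big)\,dx .
\]
On an element $\tau$ the integrand is at most $h_l^2\|\nabla y\|_{L^\infty(\tau)}\|\nabla z\|_{L^\infty(\tau)}$ in absolute value, and it is nonnegative when $y=z$. Together with (F3) this gives
\begin{equation}\label{eq:quad}
\|y\|\le\|y\|_l\le C\|y\|,\qquad |\ip yz_l-\ip yz|\le Ch_l^2|y|_{H^1(\Omega)}|z|_{H^1(\Omega)} .
\end{equation}

Put $f=\op Hu$ and $v=\op H_lu-\op I_lf\in\op V_l$. Since $\ip{\op Ku}{\op Kv}=\ip fv$,
\begin{equation}\label{eq:identity}
\|v\|_l^2=\Big(\ip{\op K_lu}{\op K_lv}_l-\ip{\op Ku}{\op Kv}\Big)+\sum_iv(x_i)\,r_i,\qquad
r_i=\int_\Omega\varphi_i\,\big(f-f(x_i)\big),
\end{equation}
where $i$ now runs over the interior nodes. By [a] and [b], $\op K_l$ is uniformly bounded from $L^2$ to $H^1$. So~\eqref{eq:quad} and [b] bound the first term by
\[
Ch_l^2|\op K_lu|_{H^1}|\op K_lv|_{H^1}+\|(\op K_l-\op K)u\|\,\|\op K_lv\|+\|\op Ku\|\,\|(\op K_l-\op K)v\|\le Ch_l^2\|u\|\,\|v\|_l .
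\]

By (S), $\int\varphi_i(x)(x-x_i)\,dx=0$, so $r_i$ does not change when an affine function is subtracted from $f$. Then (F2) on $\omega_i=\operatorname{supp}\varphi_i$ gives $|r_i|\le Cw_ih_l^{2-d/2}|f|_{H^2(\omega_i)}$. We have $w_i\le Ch_l^d$, and each element lies in at most $2^d$ of the sets $\omega_i$. Therefore
\begin{equation}\label{eq:moments}
\Big(\sum_ir_i^2/w_i\Big)^{1/2}\le Ch_l^2\|f\|_{H^2(\Omega)} .
\end{equation}
By the Cauchy--Schwarz inequality, the sum in~\eqref{eq:identity} is also at most $Ch_l^2\|u\|\,\|v\|_l$. Hence $\|v\|\le\|v\|_l\le Ch_l^2\|u\|$, and~\eqref{eq:interp} completes the proof.
\end{proof}

We now work in $L^2(D)$, extending its members by zero to $\Omega$. Let $\Pi_l$ be the orthogonal projector of $L^2(D)$ onto $\op V_l^\inn$, and define on $L^2(D)$
\[
\op Au=(\op Hu)|_D,\qquad \op B=\beta I+\op A,\qquad \op X_l=\beta I+P_l^\inn\op H_l\Pi_l .
\]
Since $\ip{\op Au}v=\ip{\op Ku}{\op Kv}$, the operator $\op A$ is self-adjoint and nonnegative. By~\eqref{eq:M},
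\begin{equation}\label{eq:restrict}
\op X_j=\op G_j^\inn\quad\text{and}\quad\op X_{j-1}=\op M_j^\inn\qquad\text{on }\op V_j^\inn .
\end{equation}
Write $\varepsilon=h_j^2+\sqrt{\mu_j^\inn}$.

\begin{proposition}\label{prop:main}
$\|\op X_l-\op B\|\le C\varepsilon$ for $l=j-1$ and $l=j$.
\end{proposition}

\begin{proof}
For $u\in L^2(D)$ put $f=\op Hu$ and $z=P_{j-1}^\inn\op I_{j-1}f$. By~\eqref{eq:nested}, $z\in\op V_l^\inn$ for both values of $l$. The function $\op I_{j-1}f-z$ vanishes on $D_0$ and is bounded everywhere by $\|f\|_{L^\infty(\Omega)}$. So (F1) gives
\begin{equation}\label{eq:approx}
\|f-z\|_{L^2(D)}\le\|f-\op I_{j-1}f\|+\sqrt{\mu_j^\inn}\,\|f\|_{L^\infty(\Omega)}\le C\varepsilon\|u\| .
\end{equation}

As $\Pi_l\op Au$ is the best approximation of $f|_D$ from $\op V_l^\inn$, it follows that $\|(I-\Pi_l)\op A\|\le C\varepsilon$. Taking adjoints,
\begin{equation}\label{eq:dual}
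\|\op A(I-\Pi_l)\|\le C\varepsilon .
\end{equation}

Finally, for $g\in\op V_l$ the function $P_l^\inn g$ is supported on elements $\tau\in\op T_l$ contained in $D$, and $|P_l^\inn g|\le\|g\|_{L^\infty(\tau)}$ on each of them. Thus $\|P_l^\inn g\|\le C\|g\|_{L^2(D)}$ by (F3). Now let $u\in\op V_l^\inn$. Using $P_l^\inn z=z$, Lemma~\ref{lem:consistency} and~\eqref{eq:approx}, we obtain
\begin{align*}
\|P_l^\inn\op H_lu-\op Au\|&\le\|P_l^\inn(\op H_lu-z)\|+\|z-f\|_{L^2(D)}\\
&\le C\|\op H_lu-f\|+C\|f-z\|_{L^2(D)}\le C\varepsilon\|u\| .
\end{align*}
This and~\eqref{eq:dual} bound the two terms of $\op X_l-\op B=(P_l^\inn\op H_l-\op A)\Pi_l-\op A(I-\Pi_l)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\theta=C\varepsilon/\beta$, with $C$ as in Proposition~\ref{prop:main}, and choose $\delta$ so that $\theta\le\frac14$. Since $\op B$ is self-adjoint and $\op B\ge\beta I$, we can write $\op X_l=\op B^{1/2}(I+F_l)\op B^{1/2}$ with $\|F_l\|\le\theta$. By the Neumann series, $\op X_l$ is invertible and $\|(I+F_l)^{-1}-I\|\le\theta/(1-\theta)$. For a complex $w\ne0$ and $y=\op B^{-1/2}w$, the number
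\[
\zeta_l=\frac{\ip{\op X_l^{-1}w}w}{\ip{\op B^{-1}w}w}=\frac{\ip{(I+F_l)^{-1}y}y}{\|y\|^2}
\]
therefore satisfies $|\zeta_l-1|\le\theta/(1-\theta)<1$. Hence
\[
\operatorname{Re}\zeta_l>0,\qquad|\ln\zeta_l|\le\frac{|\zeta_l-1|}{1-|\zeta_l-1|}\le\frac\theta{1-2\theta}\le2\theta .
\]
If $w$ lies in the complexification of $\op V_j^\inn$, then $\op X_j^{-1}w=(\op G_j^\inn)^{-1}w$ and $\op X_{j-1}^{-1}w=\op S_j^\inn w$ by~\eqref{eq:restrict}. So both operators have positive definite symmetric parts, and
\[
\left|\ln\frac{\ip{(\op G_j^\inn)^{-1}w}w}{\ip{\op S_j^\inn w}w}\right|=|\ln\zeta_j-\ln\zeta_{j-1}|\le4\theta .
\]

For the lumped inner product, Proposition~\ref{prop:main} and~\eqref{eq:quad} show that $\op M_j^\inn-\op G_j^\inn$ has norm at most $C\varepsilon$ on $(\op V_j^\inn,\ip\cdot\cdot_j)$. The same argument applies in this space, with the self-adjoint operator $\op G_j^\inn\ge\beta I$ in the role of $\op B$.
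\end{proof}

\section{Analysis under weaker hypotheses}\label{sec:weaker}

\subsection{Proof of Corollary~\ref{cor}}

In Section~\ref{sec:analysis}, (B) was used only to apply~\eqref{eq:interp}, and (S) only to prove~\eqref{eq:moments}. It suffices to establish these two inequalities with $h_l^p$ in place of $h_l^2$.

Without (B), the function $\op I_lf$ still interpolates $f$ on the elements that do not touch $\partial\Omega$. The other elements have total measure at most $Ch_l$, and $|f-\op I_lf|\le2\|f\|_{L^\infty(\Omega)}$ on them. So~\eqref{eq:interp} holds with $h_l^{1/2}$ for every $f\in H^2(\Omega)$.

At a node that is not symmetric, subtracting the affine function $q$ of (F2) changes $r_i$ by at most $w_ih_l|\nabla q|$. Moreover,
\[
w_i^{1/2}|\nabla q|\le|q|_{H^1(\omega_i)}\le|f|_{H^1(\omega_i)}+Ch_l|f|_{H^2(\omega_i)} .
\]
Let $\Sigma$ be the union of the sets $\omega_i$ over these nodes. Then~\eqref{eq:moments} becomes
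\[
\Big(\sum_ir_i^2/w_i\Big)^{1/2}\le Ch_l^2\|f\|_{H^2(\Omega)}+Ch_l\|\nabla f\|_{L^2(\Sigma)} .
\]
This settles the cases $p=\frac12$ and $p=1$.

Under (U), the part of $\Sigma$ inside an element $\tau\in\op T_0$ lies within distance $h_l$ of $\partial\tau$. Extend $\nabla f|_\tau$ boundedly to $H^1(\mathbb R^d)$, and apply the inequality $\|g\|_{L^\infty(\mathbb R)}\le\|g\|_{H^1(\mathbb R)}$ on the lines normal to each face of $\tau$. This gives $\|\nabla f\|_{L^2(\Sigma\cap\tau)}^2\le Ch_l\|f\|_{H^2(\tau)}^2$, and hence $p=\frac32$.

Finally, up to a null set $D\setminus D_0$ is a union of fine elements. If $\mu_j^\inn>0$, then $\mu_j^\inn\ge ch_j^d\ge ch_j^3$, so $h_j^{3/2}\le C\sqrt{\mu_j^\inn}$. \qed

\subsection{Two examples}

The next result shows that the hypotheses printed in~\cite[Theorem~2.2]{D} do not imply~\eqref{eq:main}. It also shows that the exponents $\frac12$ and $\frac32$ in Corollary~\ref{cor} are sharp.

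\begin{proposition}\label{prop:examples}
Let $\beta=1$ and let all nodes be inactive. There are two examples satisfying {\rm[a]}, {\rm[b]}, {\rm[c]} and {\rm(U)}, with uniform weights and $\mu_j^\inn=0$, in which $d_j=d_\sigma((\op G_j^\inn)^{-1},\op S_j^\inn)$ behaves as follows for large $j$:
\begin{itemize}
\item[{\rm(i)}] in the first, {\rm(S)} holds and $d_j\ge ch_j^{1/2}$;
\item[{\rm(ii)}] in the second, {\rm(B)} holds and $d_j\ge ch_j^{3/2}$.
\end{itemize}
\end{proposition}

\begin{proof}
Both examples have rank one. Fix $\psi\in C_c^\infty(\Omega)$ with $\|\psi\|=1$ and a nonzero $g\in C^\infty(\overline\Omega)$, and set
\[
\op Ku=\ip ug\,\psi,\qquad \op K_lu=\ip ug\,\op I_l\psi,\qquad
Q_lg=\sum_i\frac{\ip g{\varphi_i^{(l)}}}{w_i^{(l)}}\,\varphi_i^{(l)} .
\]
The operator $Q_l$ is a weighted quasi-interpolant of the kind studied in~\cite{C}. We have $\op K^*v=\ip v\psi\,g$ and $\op K_l^*v=\ip v{\op I_l\psi}_l\,Q_lg$. Parts [a], [b] and [c] follow from the smoothness of $\psi$ and $g$ and from $\|Q_lg\|_{L^\infty}\le\|g\|_{L^\infty}$.

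Also $\op H_lu=\|\op I_l\psi\|_l^2\,\ip ug\,Q_lg$, where $\|\op I_l\psi\|_l^2=1+O(h_l^2)$ by~\eqref{eq:interp} and~\eqref{eq:quad}. Fix $u$ in one of the spaces $\op V_l$ with $\ip ug=1$. For large $j$ we have $\pi u=u$, so that in $L^2$
\[
(\op G-\op M)u=e_j+O(h_j^2),\qquad e_j=Q_jg-Q_{j-1}g .
\]
Here $\op G,\op M,\op S$ stand for $\op G_j^\inn,\op M_j^\inn,\op S_j^\inn$.

In the meshes below every element has an interior vertex, so $D=D_0=\overline\Omega$ and $\mu_j^\inn=0$. By Corollary~\ref{cor}, $d_j$ is defined for large $j$ and tends to $0$. The operators $\op G$, $\op G^{-1}$ and $\op M$ are uniformly bounded. Hence, for complex $w$,
\[
|\ip{(\op S-\op G^{-1})w}w|\le(e^{d_j}-1)\,|\ip{\op G^{-1}w}w|\le Cd_j\|w\|^2 .
\]
On a complex Hilbert space the norm of an operator is at most twice its numerical radius, so $\|\op S-\op G^{-1}\|\le Cd_j$. The identity $\op G-\op M=\op G(\op S-\op G^{-1})\op M$ and~\eqref{eq:quad} now give
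\begin{equation}\label{eq:lower}
d_j\ge c\|e_j\|_j-Ch_j^2 .
\end{equation}

(i) Take $\Omega=(0,1)$, uniform meshes with $h_l=2^{-l-1}$, and $g=1$. Then $Q_lg=1$ at every interior node of $\op T_l$. Thus $e_j(h_j)=\frac12$ and $\|e_j\|_j^2\ge h_j/4$. Now apply~\eqref{eq:lower}.

(ii) Let $\Omega$ be a triangle, and let $\op T_0$ consist of the six triangles cut out by its medians. Refine by joining the midpoints of the edges. All triangles of $\op T_l$ have the same area $a_l$, and each interior node belongs to six of them. So all weights equal $2a_l$. A triangle of $\op T_0$ meets $\partial\Omega$ in one side only, so every triangle of $\op T_l$ has an interior vertex.

Let $O$ be the centroid, $E$ the midpoint of a side $A_1A_2$ of $\Omega$, and $t=E-O$. Choose $g\in C_c^\infty(\Omega)$ with $g(x)=t\cdot x$ near the midpoint of the segment $OE$. Then (B) holds. If $x$ is a node of $\op T_l$ inside this segment, the vectors from $x$ to its six neighbors are
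\[
\pm2^{-l}t,\qquad2^{-l}(A_k-O),\qquad2^{-l}(A_k-E)\qquad(k=1,2).
\]
Their sum is $2^{1-l}t$, because $A_1+A_2=2E$. The basis functions of $x$ and of any one neighbor have inner product $a_l/6$. Consequently, for large $l$ and for such nodes $x$ near the midpoint of $OE$,
\[
(Q_lg)(x)-g(x)=\frac{a_l/6}{2a_l}\;t\cdot2^{1-l}t=\frac{2^{-l}|t|^2}6 .
\]
It follows that $|e_j|=2^{-j}|t|^2/6$ at no fewer than $c2^j$ coarse nodes. Each has fine weight $2a_j\ge c4^{-j}$. Hence $\|e_j\|_j^2\ge c2^{-3j}\ge ch_j^3$, and~\eqref{eq:lower} applies again.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

Under Condition~\ref{cond}, (B) and (S), the two-grid estimate of~\cite{D} follows from one fact: the inactive Hessian and its preconditioner both approximate the compression of the continuous Hessian to the inactive domain. The inactive sets enter only through the nesting~\eqref{eq:nested} and the bound~\eqref{eq:approx}. Each of (B) and (S) enters through a single inequality, which makes the effect of removing it easy to determine. We have not treated the multigrid extension in~\cite[Section~4]{D}. It takes the two-grid estimate as an input, so its statement should carry the same two assumptions.

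\begin{thebibliography}{99}

\bibitem{BD} A.~T. Barker and A.~\Dr, \emph{Algebraic multigrid preconditioning of the Hessian in PDE-constrained optimization}, arXiv:2001.11533, 2020.

\bibitem{Bey} J.~Bey, \emph{Simplicial grid refinement: on Freudenthal's algorithm and the optimal number of congruence classes}, Numer. Math., 85 (2000), pp.~1--29.

\bibitem{BS} S.~C. Brenner and L.~R. Scott, \emph{The Mathematical Theory of Finite Element Methods}, 3rd ed., Springer, New York, 2008.

\bibitem{C} C.~Carstensen, \emph{Quasi-interpolation and a posteriori error analysis in finite element methods}, M2AN Math. Model. Numer. Anal., 33 (1999), pp.~1187--1202.

\bibitem{D} A.~\Dr, \emph{Multigrid preconditioning of linear systems for semismooth Newton methods applied to optimization problems constrained by smoothing operators}, Optim. Methods Softw., 29 (2014), pp.~786--818. Statement numbers refer to arXiv:1106.0090.

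\bibitem{DD} A.~\Dr{} and T.~F. Dupont, \emph{Optimal order multilevel preconditioners for regularized ill-posed problems}, Math. Comp., 77 (2008), pp.~2001--2038.

\bibitem{DP} A.~\Dr{} and C.~Petra, \emph{Multigrid preconditioning of linear systems for interior point methods applied to a class of box-constrained optimal control problems}, SIAM J. Numer. Anal., 50 (2012), pp.~328--353; arXiv:1004.0382.

\bibitem{DSa} A.~\Dr{} and J.~Saraswat, \emph{Optimal-order preconditioners for linear systems arising in the semismooth Newton solution of a class of control-constrained problems}, SIAM J. Matrix Anal. Appl., 37 (2016), pp.~1038--1070.

\bibitem{DSo} A.~\Dr{} and A.~M. Soane, \emph{Multigrid solution of a distributed optimal control problem constrained by the Stokes equations}, arXiv:1110.5281, 2011.

\bibitem{HV} M.~Hanke and C.~R. Vogel, \emph{Two-level preconditioners for regularized inverse problems I: Theory}, Numer. Math., 83 (1999), pp.~385--402.

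\bibitem{HIK} M.~Hinterm\"uller, K.~Ito, and K.~Kunisch, \emph{The primal-dual active set strategy as a semismooth Newton method}, SIAM J. Optim., 13 (2002), pp.~865--888.

\bibitem{R} A.~Rieder, \emph{A wavelet multilevel method for ill-posed problems stabilized by Tikhonov regularization}, Numer. Math., 75 (1997), pp.~501--522.

\bibitem{T} V.~Thom\'ee, \emph{Galerkin Finite Element Methods for Parabolic Problems}, 2nd ed., Springer, Berlin, 2006.

\end{thebibliography}

\end{document}
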